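# Stratified projection-based estimators for matrix-valued data: the worst-case optimal number of projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical column extension of a multivariate estimator averages its values over $J$ random projections of $n$ observed $p\times q$ matrices. Existing general theory preserves its $\sqrt n$ limit when $J$ grows super-linearly in $n$. For fixed $p$ and $q$, we find the smallest order of $J$ that works for all estimators whose scaled projected errors have convergent finite-dimensional distributions and a uniformly bounded moment of some order above one. If the data have a density in a polynomially weighted $L^a$ space, $1\le a\le2$, this order is $n^\kappa$ with
$$\kappa=\max\Big\{\frac{a}{2a-1},\frac{q-1}{q+1}\Big\}.$$
It is sublinear for every $a>1$, although neither the estimator nor the density is assumed smooth. Stratified directions attain it. No procedure that accesses the estimator only through its values on projected samples can manage with a smaller order over the whole class. Sharp orders are also obtained under a weighted Fisher information condition, and under a moment condition that requires no density.

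**KEYWORDS** Hellinger distance, limiting normality, matrix-valued data, Radon transform, stratified sampling

## 1 | INTRODUCTION

### 1.1 | Main idea behind the improvement

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random $p\times q$ matrix $\mathbf X$, and let $S$ be a statistic for $p$-variate samples. Virta et al. (2025) extend $S$ to matrices by averaging its values on the samples $\mathbf X_1u,\dots,\mathbf X_nu$ over $J$ independent uniform unit vectors $u$. The construction is related to the projective resampling of Li et al. (2008). Their main theorem gives this average the same $\sqrt n$ limit as the exact spherical mean, provided that $n=o(J^{2-2/\beta})$, where $\beta\in(1,2]$ is the order of a moment assumption. Even for $\beta=2$, the statistic must be recomputed more times than there are observations.

We reduce this requirement by showing that the population value of $S$ is automatically regular in $u$ for a wide class of data. Two ideas are combined.

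The first is the two-point argument of Le Cam (1973), see also Donoho and Liu (1991). A quantity that can be estimated uniformly at the rate $\sqrt n$ must be locally Lipschitz in the Hellinger distance. The assumptions of the existing limit theorem therefore already restrict how $S$ can vary with $u$.

The second is that projecting smooths a density, on average over directions (Strichartz, 1981). An inequality in the spirit of Glaeser (1963) and Lions and Villani (1995) transfers this gain to the square root of the projected density. It thus bounds the Hellinger distance between nearby projections.

### 1.2 | Proposed method

We keep the equally weighted average and change only the joint law of the directions. The sphere is divided into $J/2$ small cells of equal area, and each cell supplies one random point and its mirror image. The design does not depend on $S$, on the data, or on their regularity.

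The sampling device is classical (Haber, 1966, 1967), and equal-area stratification of the sphere was studied by Brauchart et al. (2014). Fast quadrature for integrands that are *assumed* regular is likewise well understood, see Bakhvalov (1959) and, for Hölder functions on metric spaces, Leluc et al. (2025).

The closest statistical result known to us is that of Douzal et al. (2026), who also use the smoothing effect of projections. They estimate even-order sliced Wasserstein distances at the rate $\sqrt n$ with sublinearly many directions. Their assumptions include compactly supported densities of Sobolev order above $3/2$. For that particular functional their exponent is smaller than ours, whereas we treat all estimators satisfying the conditions of Section 3 and allow discontinuous and unbounded densities.

### 1.3 | A particular example scenario

Take $4\times3$ matrices, and let $S$ be the proportion of a sample falling in a fixed Borel subset of $\mathbb R^4$. Its value on the projected sample need not be continuous at any direction. The theorem of Virta et al. (2025) gives limiting normality if $J/n\to\infty$. With the stratified design, the same limit is obtained for any $c>0$ with

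- $J\ge cn$, whatever the distribution of $\mathbf X$;
- $J\ge cn^{2/3}$, if $\mathbf X$ has a compactly supported square-integrable density;
- $J\ge cn^{1/2}$, if $\mathbf X$ follows a finite mixture of nonsingular matrix normal laws.

### 1.4 | Contents and the scope of the paper

Section 2 defines the estimator. Section 3 contains the limit theorem, its converse, and a sharp result for independent directions. Optimality is always meant in the worst case over the stated class, with $p$ and $q$ fixed. Section 4 discusses what remains open. Auxiliary results are proved in Appendix A and the theorems in Appendix B.

## 2 | METHODOLOGY

### 2.1 | Notation and definitions

Let $p\ge1$, $q\ge2$ and $d=q-1$. Write $\sigma$ for the uniform distribution on the unit sphere $\mathbb S^d\subset\mathbb R^q$. The laws of $\mathbf X$ and $\mathbf Xu$ are $P$ and $P_u$, and their empirical versions are $P_n$ and $P_{n,u}$. Expectation over the data is denoted by $\mathrm E$ and expectation over directions by $\mathcal E$.

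The functional $S$ maps distributions on $\mathbb R^p$ to a Euclidean space. We assume that its value at an empirical measure is a Borel function of the sample, and that $u\mapsto S(P_u)$ is everywhere defined, Borel and $\sigma$-integrable. Put
$$f(u)=S(P_u),\qquad Z_n(u)=\sqrt n\,\{S(P_{n,u})-S(P_u)\}.$$
The *column extension* is $S^*(P)=\int S(P_u)\,d\sigma(u)$. The *empirical column extension* $S_J^*(P)$ replaces the integral by an average over $J$ independent draws from $\sigma$.

### 2.2 | Stratified projection extension

Under $\sigma$, the $d$ spherical polar angles are independent. Parametrizing each by its distribution function gives a map $\Phi:[0,1]^d\to\mathbb S^d$ that carries Lebesgue measure to $\sigma$. It maps the open cube diffeomorphically onto an open set $O$ of full measure, and the boundary of the cube into the complement of $O$.

By Leopardi (2006, 2009), for each $N$ the cube can be divided into axis-parallel boxes $B_1,\dots,B_N$ such that the cells $A_j=\Phi(B_j)$ satisfy
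$$\sigma(A_j)=1/N,\qquad \operatorname{diam}A_j\le C_qN^{-1/d}.\tag{1}$$
Here the diameter is geodesic.

**Definition 1.** Let $J=2N$. Independently of the data and of each other, draw $z_j$ uniformly from $B_j$, and let $z_j'$ be its reflection in the centre of $B_j$. With $u_j=\Phi(z_j)$ and $u_j'=\Phi(z_j')$, the *stratified column extension* is
$$\widetilde S_J(P)=\frac1J\sum_{j=1}^N\{S(P_{u_j})+S(P_{u_j'})\}.$$

We compare it with the following class of competitors.

**Definition 2.** A *procedure with budget* $(J_n)$ is a sequence of measurable rules of the following kind. Given the sample and auxiliary randomness, the $n$th rule successively chooses at most $J_n$ directions $u$, receives $S(P_{n,u})$ for each, and returns an estimate $T_n$. Its choices may depend on the values already received. The procedure may be tailored to $P$, but has no other access to $S$.

## 3 | ASYMPTOTIC RESULTS

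Fix $\beta\in(1,2]$. The first three conditions are those of Virta et al. (2025), with their labels.

**C$_3$.** *Integrability:* $\int\|f\|^\beta\,d\sigma<\infty$.

**C$_4$.** *Marginal convergence:* the finite-dimensional distributions of $Z_n$ converge to those of a measurable process $\xi$ on $\mathbb S^d$.

**C$_5$.** *Uniform moment bound:* $\sup_{u,n}\mathrm E\|Z_n(u)\|^\beta<\infty$.

Their Theorem 1(iii) states that C$_4$ and C$_5$ imply
$$\sqrt n\,\{S^*(P_n)-S^*(P)\}\xrightarrow{\mathcal D}\mathcal E[\xi(u)].\tag{2}$$
Their Theorem 1(iv) gives the same limit for $S_J^*(P_n)$ if $J/n^{\beta/(2\beta-2)}\to\infty$. Condition C$_3$ is not listed in that statement, but enters its proof.

The next two conditions concern the data only. Let $a\in[1,2]$.

**D$_a$.** *Integrable density:* $P$ has a Lebesgue density $\rho$. If $a>1$, then also
$$\int\rho(x)^a(1+\|x\|)^b\,dx<\infty\quad\text{for some }b>pq(a-1).$$

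**F.** *Weighted Fisher information:* $P$ has a density $\rho$ with $\sqrt\rho\in W^{1,2}_{\rm loc}$ and $\int\|x\|^2\|\nabla\sqrt\rho(x)\|^2dx<\infty$.

**Theorem 1.** *Assume* C$_4$, C$_5$ *and one of the following:*

*i.* C$_3$ *holds, and* $\kappa=\dfrac{\beta}{2\beta-2}$;

*ii.* D$_a$ *holds, and* $\kappa=\max\Big\{\dfrac a{2a-1},\dfrac{q-1}{q+1}\Big\}$;

*iii.* F *holds, and* $\kappa=\dfrac{q-1}{q+1}$.

*If $J=J_n$ is even and $\liminf_n J_n/n^\kappa>0$, then $\sqrt n\,\mathcal E\mathrm E\|\widetilde S_J(P_n)-S^*(P_n)\|\to0$, and*
$$\sqrt n\,\{\widetilde S_J(P_n)-S^*(P)\}\xrightarrow{\mathcal D}\mathcal E[\xi(u)].$$

Part (i) reaches the boundary order that was previously excluded, so a linear $J$ suffices when $\beta=2$. Parts (ii) and (iii) do not need C$_3$, and their exponents do not depend on $\beta$. In all three parts the growth condition is necessary.

**Theorem 2.** *Fix $p$, $q$, $\beta$, $a$ and one of the cases of Theorem 1. Suppose that $\liminf_nJ_n/n^\kappa=0$. Then there is a distribution $P$ with the following property. For every procedure with budget $(J_n)$, there is a real-valued $S$ such that $(S,P)$ satisfies* C$_4$, C$_5$ *and the condition of that case, while*
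$$\sqrt n\,\{T_n-S^*(P)\}\quad\text{is not bounded in probability.}$$
*In cases (ii) and (iii), $S$ can be taken bounded and satisfying* C$_5$ *with $\beta=2$.*

The same ideas improve the result for the original estimator, and show that the design has to be changed to get below super-linear growth.

**Theorem 3.** *Assume* C$_4$, C$_5$ *and* D$_1$, *and let $J\to\infty$. If $J/n\to\infty$, then, whatever the value of $\beta$,*
$$\sqrt n\,\{S_J^*(P_n)-S^*(P)\}\xrightarrow{\mathcal D}\mathcal E[\xi(u)].$$
*If $f$ is not constant, this convergence holds only if $J/n\to\infty$.*

**Example 1** (averages). Let $S(Q)=\int\psi\,dQ$, where $\psi$ is Borel and $\sup_u\mathrm E\|\psi(\mathbf Xu)\|^2<\infty$. Then C$_3$–C$_5$ hold with $\beta=2$ (Virta et al., 2025, Theorem 2). Finite mixtures of nonsingular normal laws satisfy F. Theorem 1 with $q=3$ therefore gives the three claims of Section 1.3.

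**Example 2** (bounded densities). Suppose that $\rho$ is bounded and $\mathrm E\|\mathbf X\|^b<\infty$ for some $b>0$. Then D$_a$ holds for some $a>1$, so $\kappa<1$. If $q\ge5$ and $b>2pq/(q-3)$, we may take $a=(q-1)/(q-3)$, which gives $\kappa=(q-1)/(q+1)$. The proof of Theorem 2 shows that this exponent cannot be lowered even for a Gaussian mixture.

## 4 | DISCUSSION

Theorems 1 and 2 give a necessary and sufficient growth condition on the number of projections in each of three classes. For densities satisfying D$_a$, there is a transition at $(q-1)(1-1/a)=2$. Below it, the exponent is determined by the integrability of the density and does not depend on the dimensions. Above it, the exponent depends on $q$ alone. The results also cover tensors, by applying them to an unfolding.

The saving decreases as $q$ grows, and Theorem 2 shows that this cannot be avoided without further assumptions. The functionals used in that theorem are constructed for the purpose, and particular estimators may need far fewer projections. We have not studied finite-sample performance. For $q\le4$ and bounded densities with all moments finite, our results place the optimal exponent between $(q-1)/(q+1)$ and $2/3$, and we do not determine it.

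## REFERENCES

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31 (2015), 502–516.

Brauchart, J. S., Saff, E. B., Sloan, I. H., & Womersley, R. S. (2014). QMC designs: Optimal order quasi Monte Carlo integration schemes on the sphere. *Mathematics of Computation*, 83, 2821–2851.

Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, 19, 633–667.

Douzal, A., Dieuleveut, A., & Scornet, E. (2026). Computationally efficient minimax estimation of sliced Wasserstein distances. arXiv:2612.26989.

Fefferman, C., & Stein, E. M. (1972). $H^p$ spaces of several variables. *Acta Mathematica*, 129, 137–193.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 203–210.

Haber, S. (1966, 1967). A modified Monte-Carlo quadrature, I and II. *Mathematics of Computation*, 20, 361–368, and 21, 388–397.

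Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1, 38–53.

Leluc, R., Portier, F., Segers, J., & Zhuman, A. (2025). Speeding up Monte Carlo integration: Control neighbors for optimal convergence. *Bernoulli*, 31. arXiv:2305.06151.

Leopardi, P. (2006). A partition of the unit sphere into regions of equal area and small diameter. *Electronic Transactions on Numerical Analysis*, 25, 309–327.

Leopardi, P. (2009). Diameter bounds for equal area partitions of the unit sphere. *Electronic Transactions on Numerical Analysis*, 35, 1–16.

Li, B., Wen, S., & Zhu, L. (2008). On a projective resampling method for dimension reduction with multivariate responses. *Journal of the American Statistical Association*, 103, 1177–1186.

Lions, P.-L., & Villani, C. (1995). Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, 321, 1537–1541.

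Strichartz, R. S. (1981). $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. *Duke Mathematical Journal*, 48, 699–727.

Virta, J., Nagy, S., & Nordhausen, K. (2025). Projection-based estimators for matrix/tensor-valued data. *Scandinavian Journal of Statistics*. doi:10.1111/sjos.70021.

von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36, 299–303.

Wiener, N. (1939). The ergodic theorem. *Duke Mathematical Journal*, 5, 1–18.

## APPENDIX A. QUADRATURE AND REGULARITY OF PROJECTIONS

Positive constants $c,C$ may change between occurrences, but never depend on $n$, $N$, $\theta$, $k$ or $\ell$. Let $\nu$ be the uniform law of an orthonormal pair $(u,w)$ in $\mathbb R^q$. It is preserved by the flow
$$(u,w)\mapsto(u_\theta,w_\theta)=(u\cos\theta+w\sin\theta,\;w\cos\theta-u\sin\theta).$$
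For a function $h$ on the sphere, define
$$\omega(h,\theta)=\int\|h(u_\theta)-h(u)\|^2d\nu,\qquad e_N(h)=\frac1{2N}\sum_{j=1}^N\{h(u_j)+h(u_j')\}-\int h\,d\sigma .$$

**Lemma 1.** *(a) For $h\in L^\beta(\sigma)$, we have $\mathcal E\|e_N(h)\|^\beta\le CN^{1-\beta}\|h\|_\beta^\beta$ with $C$ independent of $h$. For fixed $h$, the left side is $o(N^{1-\beta})$.*

*(b) Let $h\in L^2(\sigma)$. Suppose that, as $\theta\downarrow0$, either $\omega(h,\theta)=o(\theta^s)$ with $0\le s<2$, or $\omega(h,\theta)=O(\theta^s)$ with $s=2$. Then $\mathcal E\|e_N(h)\|^2=o(N^{-1-s/d})$.*

*Proof.* We may take $h$ real-valued. Let $\Pi_Nh$ replace $h$ on each cell by its mean there. For independent centred $Y_j$, von Bahr and Esseen (1965) give $\mathcal E|\sum Y_j|^\beta\le2\sum\mathcal E|Y_j|^\beta$. Both $u_j$ and $u_j'$ are uniform on $A_j$, so convexity yields
$$\mathcal E|e_N(h)|^\beta\le2N^{1-\beta}\|h-\Pi_Nh\|_\beta^\beta.\tag{A1}$$
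The operators $\Pi_N$ are contractions on $L^\beta$. By (1), they converge to the identity on continuous functions, and hence on all of $L^\beta$. This proves (a).

For (b), let $\delta=C_qN^{-1/d}$. Two independent uniform directions have the law of $(u,u_\Theta)$, where the angle $\Theta$ is independent of $(u,w)$ and $\Pr(\Theta\le\delta)\le C/N$. Therefore
$$\|h-\Pi_Nh\|_2^2=\frac N2\sum_j\iint_{A_j^2}|h(u)-h(v)|^2d\sigma\,d\sigma\le C\sup_{\theta\le\delta}\omega(h,\theta).$$
With (A1), this gives
$$\mathcal E|e_N(h)|^2\le CN^{-1}\sup_{\theta\le\delta}\omega(h,\theta),\tag{A2}$$
which settles the case $s<2$.

For $s=2$, first suppose that $h$ is smooth, and fix a compact $\mathcal K\subset O$. For large $N$, all cells meeting $\mathcal K$ lie in a fixed compact subset of $O$, so their boxes have diameter $O(\delta)$. Expand $h\circ\Phi$ at the centre of such a box. The linear terms at $z_j$ and $z_j'$ cancel, so $h(u_j)+h(u_j')$ has variance $O(\delta^4)$. There are at most $N\sigma(\mathcal K^c)$ other cells, each with variance at most $C_h\delta^2$. Letting $\sigma(\mathcal K^c)\downarrow0$ shows that $\mathcal E|e_N(h)|^2=o(N^{-1-2/d})$.

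For general $h$, write $h=\sum_mh_m$ in spherical harmonics. Let $\Gamma_m$ be the associated Gegenbauer polynomial (Chebyshev if $d=1$), normalized by $\Gamma_m(1)=1$. The Funk–Hecke formula gives
$$\frac{\omega(h,\theta)}{\theta^2}=\sum_m\frac{2\{1-\Gamma_m(\cos\theta)\}}{\theta^2}\|h_m\|_2^2 .$$
The $m$th coefficient lies in $[0,\Gamma_m'(1)]$ and tends to $\Gamma'_m(1)$ as $\theta\to0$. By Fatou's lemma, $\sum_m\Gamma_m'(1)\|h_m\|_2^2<\infty$. Apply the smooth case to $\sum_{m\le M}h_m$ and (A2) to the remainder. This yields
$$\limsup_NN^{1+2/d}\,\mathcal E|e_N(h)|^2\le C\sum_{m>M}\Gamma_m'(1)\|h_m\|_2^2,$$
and we let $M\to\infty$. ∎

Let $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ be the squared Hellinger distance. The next lemma is Le Cam's two-point argument.

**Lemma 2.** *Suppose that $K=\sup_{u,n}\mathrm E\|Z_n(u)\|<\infty$. If $H(P_u,P_v)\le1/2$, then $\|f(u)-f(v)\|\le12K\,H(P_u,P_v)$.*

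*Proof.* Write $H=H(P_u,P_v)$. The case $H=0$ is trivial. Otherwise, let $m=\lfloor1/(4H^2)\rfloor\ge1/(8H^2)$. The total variation distance between $P_u^{\otimes m}$ and $P_v^{\otimes m}$ is at most $\sqrt mH\le1/2$. Samples from these laws can thus be coupled to coincide with probability at least $1/2$. On that event, $\|f(u)-f(v)\|$ is at most the sum of the two estimation errors. Taking expectations gives $\frac12\|f(u)-f(v)\|\le2K/\sqrt m$. ∎

We also need a discrete version of the square-root inequalities mentioned in Section 1.1.

**Lemma 3.** *Let $T$ be an invertible measure-preserving map of a finite measure space, and let $a>1$. For $0\le g\in L^a$, put $\Delta g=g\circ T-2g+g\circ T^{-1}$. Then*
$$\int(\sqrt{g\circ T}-\sqrt g)^2\le C\|\Delta g\|_a,$$
*where $C$ depends only on $a$ and the total mass.*

*Proof.* Write $g_k=g\circ T^k$ and
$$M^+=\sup_{m\ge1}\frac1m\sum_{j=1}^m|\Delta g|\circ T^j,\qquad M^-=\sup_{m\ge1}\frac1m\sum_{j=1}^m|\Delta g|\circ T^{1-j}.$$
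Consider a point where $D=g_0-g_1>0$. For every $k\ge1$,
$$0\le g_k=g_0-kD+\sum_{m=1}^{k-1}\sum_{j=1}^m\Delta g\circ T^j\le g_0-kD+\frac{k(k-1)}2M^+ .$$
Take $k=\lceil2g_0/D\rceil$, so that $g_0\le kD/2$. Then $D\le(k-1)M^+\le2g_0M^+/D$, and hence
$$(\sqrt{g_1}-\sqrt{g_0})^2\le D^2/g_0\le2M^+.$$
Where $g_1>g_0$, the same argument applied to $(g_{1-k})_k$ gives the bound $2M^-$. The dominated ergodic theorem (Wiener, 1939) gives $\|M^\pm\|_a\le C_a\|\Delta g\|_a$, and Hölder's inequality completes the proof. ∎

**Lemma 4.** *Put $\gamma=d(1-1/a)$ and $s=\min(\gamma,2)$. The following hold as $\theta\downarrow0$.*

*(a) Under* D$_1$, *$\sup_{(u,w)}H(P_{u_\theta},P_u)\to0$. Under* F, *this supremum is $O(\theta)$.*

*(b) Under* D$_a$ *with $a>1$, the integral $\int H^2(P_{u_\theta},P_u)\,d\nu$ is $O(\theta^s)$, and it is $o(\theta^s)$ if $s<2$.*

*Proof of part (a).* Let $R_\theta$ be the rotation by $\theta$ in the plane of $u$ and $w$. Since $\mathbf Xu_\theta=(\mathbf XR_\theta)u$, data processing gives
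$$H(P_{u_\theta},P_u)\le\|\sqrt\rho(\,\cdot\,R_\theta^\top)-\sqrt\rho\|_2 .$$
This tends to zero uniformly in $(u,w)$, because rotations act continuously on $L^2$. Under F, integrating the derivative along the rotation bounds it by $\theta(\int\|x\|^2\|\nabla\sqrt\rho\|^2)^{1/2}$.

*Proof of part (b). Step 1: smoothing.* For $g$ on $\mathbb R^q$, let $\mathcal Rg(u,t)$ be its integral over the hyperplane $x^\top u=t$. We use the estimate
$$\big\||\partial_t|^\gamma\mathcal Rg\big\|_{L^a(\sigma\otimes dt)}\le C\|g\|_a,\qquad1<a\le2,\tag{A3}$$
which goes back to Strichartz (1981).

To recall its derivation, consider the analytic family $e^{z^2}|\partial_t|^{zd/2}\mathcal R$. For $\operatorname{Re}z=1$, it is bounded from $L^2$ to $L^2$, by the Fourier slice theorem and Plancherel's formula in polar coordinates. For $\operatorname{Re}z=0$, it is bounded from the Hardy space $\mathcal H^1(\mathbb R^q)$ to $L^1$. Indeed, for each $u$ the projection of an atom is a bounded multiple of an atom on $\mathbb R$, and $|\partial_t|^{i\tau}:\mathcal H^1(\mathbb R)\to L^1(\mathbb R)$ has norm of at most polynomial growth in $\tau$. The interpolation theorem of Fefferman and Stein (1972), at $z=2(1-1/a)$, gives (A3).

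Now let $g$ be supported in the unit ball. Hölder's inequality gives $\|\mathcal Rg(u,\cdot)\|_a\le C\|g\|_a$. Writing $\|\cdot\|_{s,a}$ for the Bessel potential norm on $\mathbb R$ and using $s\le\gamma$, we obtain
$$\int\|\mathcal Rg(u,\cdot)\|_{s,a}^a\,d\sigma(u)\le C\|g\|_a^a.\tag{A4}$$

*Step 2: second differences in the direction.* Let $\Delta_\theta$ be the second difference of step $\theta$ along the flow. We claim that, for possibly signed $g$ supported in the unit ball and $0<\theta\le1$,
$$\|\Delta_\theta\mathcal Rg\|_{L^a(\nu\otimes dt)}\le C\theta^s\|g\|_a.\tag{A5}$$
Let $\varphi$ be a smooth, even, compactly supported probability density, and put $\varphi_\theta=\theta^{-1}\varphi(\cdot/\theta)$. For functions $h$ on $\mathbb R$,
$$\|h-h*\varphi_\theta\|_a+\theta^2\|h*\varphi_\theta'\|_a+\theta^2\|h*\varphi_\theta''\|_a\le C\theta^s\|h\|_{s,a}.\tag{A6}$$
For $s=0$ and $s=2$ this follows from Young's inequality and Taylor's formula. Intermediate values follow by complex interpolation.

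Convolve in $t$. By (A4) and (A6), $\mathcal Rg-\mathcal Rg*\varphi_\theta$ has norm at most $C\theta^s\|g\|_a$, and hence so does its second difference. For the smoothed part, $(\mathcal Rg*\varphi_\theta)(u,t)=\int\varphi_\theta(t-x^\top u)g(x)\,dx$, so
$$\partial_\tau^2(\mathcal Rg*\varphi_\theta)(u_\tau,t)=\int\big\{(x^\top w_\tau)^2\varphi_\theta''(t-x^\top u_\tau)+(x^\top u_\tau)\varphi_\theta'(t-x^\top u_\tau)\big\}g(x)\,dx.$$
In absolute value this is at most
$$\sum_{i,j}|\mathcal R(x_ix_jg)*\varphi_\theta''|(u_\tau,t)+\sum_i|\mathcal R(x_ig)*\varphi_\theta'|(u_\tau,t).$$
By (A4) and (A6), its norm is at most $C\theta^{s-2}\|g\|_a$ for every $\tau$. Integrating against $\theta-|\tau|$ over $[-\theta,\theta]$ proves (A5).

If $g$ is smooth, the left side of (A5) is $O(\theta^2)$. By density, it is therefore $o(\theta^s)$ for each fixed $g$ when $s<2$.

*Step 3: square roots.* For integrable $g\ge0$, define
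$$W(g,\theta)=\iint\big\{\sqrt{\mathcal Rg(u_\theta,t)}-\sqrt{\mathcal Rg(u,t)}\big\}^2dt\,d\nu .$$
If $g$ is supported in the unit ball, apply Lemma 3 on the space of triples $(u,w,t)$ with $|t|\le1$, and then (A5). Replacing $g$ by $r^qg(r\,\cdot)$ leaves $W$ unchanged. Hence, for $g$ supported in the ball of radius $r$ about the origin,
$$W(g,\theta)\le C\theta^sr^{q(1-1/a)}\|g\|_a,\tag{A7}$$
and $W(g,\theta)=o(\theta^s)$ if $s<2$. Also, $W$ is countably subadditive in $g$, by the triangle inequality in $\ell^2$.

*Step 4: reduction to one row.* Pass from $\mathbf Xu$ to $\mathbf Xu_\theta$ by changing one coordinate at a time. Let $x_i$ be the $i$th row of $\mathbf X$, and let $y$ collect the other rows. The two vectors at the $i$th step are the images of $(x_i^\top u,y)$ and $(x_i^\top u_\theta,y)$ under the same map. The triangle inequality and data processing give
$$\int H^2(P_{u_\theta},P_u)\,d\nu\le p\sum_{i=1}^p\int W(\rho_{i,y},\theta)\,dy,$$
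where $\rho_{i,y}$ is $\rho$ as a function of the $i$th row. There is no integral over $y$ if $p=1$.

Split $\rho_{i,y}$ into its restrictions $\rho_{i,y,m}$ to the unit ball ($m=0$) and to the shells $2^{m-1}<\|x_i\|\le2^m$. For any $\varepsilon>0$, summing a geometric series and applying Hölder's inequality in $y$ gives
$$\begin{aligned}\int\sum_m2^{mq(1-1/a)}\|\rho_{i,y,m}\|_a\,dy&\le C\int\big\|(1+\|\cdot\|)^{q(1-1/a)+\varepsilon}\rho_{i,y}\big\|_a\,dy\\&\le C\Big\{\int\rho(x)^a(1+\|x\|)^{pq(a-1)+2a\varepsilon}dx\Big\}^{1/a}.\end{aligned}$$
This is finite for small $\varepsilon$ by D$_a$. Subadditivity and (A7) now give $O(\theta^s)$, and dominated convergence gives $o(\theta^s)$ when $s<2$. ∎

## APPENDIX B. PROOFS

*Proof of Theorem 1.* We have
$$\sqrt n\,\{\widetilde S_J(P_n)-S^*(P_n)\}=e_N(Z_n)+\sqrt n\,e_N(f).$$
Applying Lemma 1(a) conditionally on the data, and then C$_5$, gives $\mathrm E\mathcal E\|e_N(Z_n)\|^\beta\le CN^{1-\beta}\to0$. In view of (2) and $n=O(N^{1/\kappa})$, it remains to show that
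$$\mathcal E\|e_N(f)\|=o(N^{-1/(2\kappa)}).\tag{B1}$$
In case (i), this follows from Lemma 1(a).

In cases (ii) and (iii), Lemmas 2 and 4(a) show that $f$ is continuous and that, for all small $\theta$,
$$\omega(f,\theta)\le144K^2\int H^2(P_{u_\theta},P_u)\,d\nu .$$
By Lemma 4, the hypothesis of Lemma 1(b) holds with $s=\min(\gamma,2)$ in case (ii), including $s=0$ when $a=1$. It holds with $s=2$ in case (iii). In both cases $1+s/d=1/\kappa$, which gives (B1). ∎

The lower bounds use random signs on disjoint supports, as in Bakhvalov (1959). Superposing infinitely many scales produces a single functional, independent of $n$, on which a given procedure fails.

**Lemma 5.** *Fix $P$ and $n_1<n_2<\cdots$. For each $k$, let $N_k\ge2J_{n_k}$ and $\lambda_k\in\{1,1/N_k\}$. Let $\phi_{k1},\dots,\phi_{kN_k}$ be nonnegative functionals, at most one of which is nonzero at any given distribution, with $\phi_{kj}^*(P)\ge\mu_k$.*

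*Let the $\zeta_{kj}$ be independent, equal to each of $\pm1$ with probability $\lambda_k/2$, and zero otherwise. Suppose that $S=\sum_{k,j}\zeta_{kj}\phi_{kj}$ converges absolutely at every distribution, and that $\sum_{k,j}|\zeta_{kj}|\phi_{kj}^*(P)<\infty$ almost surely. If*
$$n_k\lambda_kN_k\mu_k^2\to\infty,\tag{B2}$$
*then, for every procedure with budget $(J_n)$, the set of $\zeta$ for which $\sqrt n\{T_n-S^*(P)\}$ is not bounded in probability has positive probability.*

*Proof.* Fix $k$ and take $n=n_k$. Condition on the data, the auxiliary randomness and all $\zeta_{k'j}$ with $k'\ne k$. Each evaluation depends on at most one of the remaining coefficients, whose index is determined by the chosen direction. Reveal that coefficient. When the procedure stops, $T_n$ is determined, and at least $N_k/2$ coefficients are unrevealed. These are still independent with their original law.

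With probability at least $1-e^{-1/2}>1/3$, at least $\lambda_kN_k/2$ of the unrevealed coefficients are nonzero. Condition on which ones they are. The error is then a constant plus a Rademacher sum $Y$ with $\mathrm EY^2\ge\lambda_kN_k\mu_k^2/2$ and $\mathrm EY^4\le3(\mathrm EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge\mathrm EY^2/4)\ge3/16$. Since $Y$ is symmetric, we obtain unconditionally
$$\Pr\big(|T_{n_k}-S^*(P)|^2\ge\lambda_kN_k\mu_k^2/8\big)\ge\tfrac13\cdot\tfrac3{16}\cdot\tfrac12=\tfrac1{32}.$$
Let $\alpha_k(\zeta)$ be the probability of this event given $\zeta$. By the reverse Fatou lemma, $\limsup_k\alpha_k(\zeta)>0$ with positive probability. Now use (B2). ∎

*Proof of Theorem 2.* Increasing $J_n$ to at least $\log(n+1)$ preserves the hypothesis, so we may assume that $J_n\to\infty$. Choose $n_k$ such that the numbers $\delta_k=J_{n_k}^{-1/d}\le1$ satisfy
$$n_k\delta_k^{d/\kappa}\ge32^k,\qquad\delta_{k+1}\le\delta_k/2.\tag{B3}$$
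Below, $\mathbf e_i$ denotes a standard basis vector, subscripts on $u$ and $v$ denote coordinates, and $y_1$ is the first coordinate on $\mathbb R^p$.

*Case (i).* Let $P$ be the point mass at $\mathbf e_1\mathbf e_1^\top$. Let $m(Q)$ be the $Q$-mean of $y_1$ truncated to $[-1,1]$, so that $m(P_u)=u_1$. Put $N_k=2J_{n_k}$ and $\lambda_k=1/N_k$. Choose pairwise disjoint intervals $I_{kj}$ with $\sigma(u_1\in I_{kj})=2^{-k}/N_k$, and set
$$\phi_{kj}(Q)=N_k^{1/\beta}\,\mathbf 1\{m(Q)\in I_{kj}\}.$$
The expectation over $\zeta$ of $\int|f|^\beta d\sigma$ is $\sum_k2^{-k}=1$. Hence C$_3$ and the summability required in Lemma 5 hold almost surely. Since $Z_n=0$, Conditions C$_4$ and C$_5$ hold as well. With $\mu_k=2^{-k}N_k^{1/\beta-1}$, the quantity in (B2) is $4^{-k}n_kN_k^{-1/\kappa}$, which diverges by (B3). Lemma 5 applies.

*A common construction for cases (ii) and (iii).* Divide a cube $\mathcal C\subset\mathbb R^d$ into $N_k=\lceil2/\delta_k\rceil^d$ equal subcubes. In the $j$th subcube, place a rescaled copy $g_{kj}$ of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior. Take $\lambda_k=1$. For summable heights $h_k>0$, the function $G=\sum_kh_k\sum_j\zeta_{kj}g_{kj}$ is bounded and satisfies
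$$|G(z)-G(z')|\le C\sum_kh_k\min(1,\|z-z'\|/\delta_k).\tag{B4}$$
We shall take
$$S(Q)=\chi(Q)\,G(\Psi(Q)),\qquad\phi_{kj}(Q)=h_k\chi(Q)g_{kj}(\Psi(Q)),$$
for functionals $\chi$ and $\Psi$ with values in $[0,1]$ and $\mathbb R^d$.

Suppose that, on some open subset of the sphere, $\chi(P_u)=1$ and $u\mapsto\Psi(P_u)$ is a diffeomorphism. Choose $\mathcal C$ inside its image. We can then take $\mu_k=ch_k\delta_k^d$, and (B2) reduces to
$$n_kh_k^2\delta_k^d\to\infty.\tag{B5}$$
It remains to choose $P,\chi,\Psi$ and $h_k$, and to verify C$_4$ and C$_5$ for all signs.

*Case (iii), and case (ii) with $\gamma\ge2$.* Here $d/\kappa=d+2$. Let $\mathbf X=\mathbf Y+\mathbf e_1\mathbf e_I^\top$, where $\mathbf Y$ has independent standard normal entries and $I$ is independent and uniform on $\{1,\dots,d\}$. This law satisfies F and every D$_a$. Take $\chi=1$ and $\Psi_m(Q)=\int\cos(my_1)\,dQ$ for $m=1,\dots,d$. Then
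$$\Psi_m(P_u)=\frac{e^{-m^2/2}}d\sum_{i=1}^d\cos(mu_i).$$
In the local coordinates $(u_1,\dots,u_d)$ on $\{u_q>0\}$, the Jacobian determinant is a nonzero multiple of $\det[\sin(mu_i)]$. The ratio $\sin(mt)/\sin t$ is a polynomial of degree $m-1$ in $\cos t$. By Vandermonde's formula, the determinant is nonzero when $u_1,\dots,u_d$ are positive and distinct.

Let $h_k=2^{-k}\delta_k$. Then (B3) gives (B5), and $G$ is continuously differentiable with bounded gradient. Since $\Psi$ is a vector of bounded means, C$_5$ holds with $\beta=2$, and C$_4$ follows from the delta method.

*Case (ii) with $\gamma<2$.* Now $d/\kappa=d+\gamma$. We construct a density whose projections reveal the direction much more precisely than $n^{-1/2}$. This permits taller bumps.

*Step 1: scales.* We need scales $r_\ell\in(0,1]$, probabilities $\pi_\ell$ summing to one, and positive integers $M_\ell$ and $\ell_k$, such that
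$$r_{\ell+1}\le r_\ell/2,\qquad L:=\sum_\ell M_\ell r_\ell<\infty,\qquad r_{\ell_k}\le\delta_k,\qquad\pi_{\ell_k}\ge c4^{-k}\delta_k^\gamma,\tag{B6}$$
$$\frac14<\inf_\ell\frac{\pi_{\ell+1}}{\pi_\ell}\le\sup_\ell\frac{\pi_{\ell+1}}{\pi_\ell}<1.\tag{B7}$$
For $a=1$, take $r_\ell=\delta_\ell$, $\pi_\ell=2^{-\ell}$, $M_\ell=1$ and $\ell_k=k$.

For $a>1$, take $r_\ell=2^{-\ell}$, and let $\ell_k$ be the least positive integer with $2^{-\ell_k}\le\delta_k$. Fix $\tau$ with $0<2\tau<\min(\gamma,2-\gamma)$, and put
$$\eta_\ell=\sum_k2^{-k-\tau|\ell-\ell_k|},\qquad\pi_\ell\propto\eta_\ell^22^{-\gamma\ell},\qquad M_\ell=\lceil\eta_\ell2^\ell\rceil.$$
Then $\sum_\ell\eta_\ell<\infty$, $\eta_{\ell_k}\ge2^{-k}$ and $2^{-\tau}\le\eta_{\ell+1}/\eta_\ell\le2^\tau$. These imply (B6) and (B7).

In both cases, set $h_k=2^{-k}\sqrt{\pi_{\ell_k}}$. By (B3) and (B6), $n_kh_k^2\delta_k^d\ge c2^k$, so (B5) holds.

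*Step 2: the distribution.* Lay end to end in $[0,1]$ first $M_1$ intervals of length $r_1/L$, then $M_2$ of length $r_2/L$, and so on. For each midpoint $t$ of an interval of the $\ell$th kind and each $i\le q$, call $(3i+t)\mathbf e_i$ a *centre of level $\ell$ on axis $i$*. Surround it by the closed ball of radius $\varepsilon r_{\ell+1}$, with $\varepsilon\in(0,1)$ chosen below.

Generate the first row $x$ of $\mathbf X$ by choosing level $\ell$ with probability $\pi_\ell$, then one of its $qM_\ell$ balls uniformly, and then a uniform point in that ball. Let the other rows be independent and uniform on the unit ball.

The mean $\bar x=\mathrm Ex$ does not depend on $\varepsilon$ and has positive, strictly increasing coordinates. Hence $0<c\le v_1\le\dots\le v_q$ for all $v$ in a cap about $\bar x/\|\bar x\|$. Let $z\ne z'$ be centres of levels $\ell,\ell'$. On this cap, $|(z-z')^\top v|$ is at least $c(r_\ell+r_{\ell'})/(2L)$ if the centres share an axis, and at least $2c$ otherwise. Thus, for some $c_0>0$,
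$$|(z-z')^\top v|\ge c_0(r_\ell+r_{\ell'}).\tag{B8}$$
Choose $\varepsilon<c_0/(3q+2)$. Then shrink the cap to $U=\{v\in\mathbb S^d:\bar x^\top v\ge\alpha\}$, with $\alpha<\|\bar x\|$, so that its diameter in the maximum norm is at most $\varepsilon r_1$.

By (B8), the balls are disjoint. The law $P$ has a compactly supported density, so D$_1$ holds. If $a>1$, the level-$\ell$ part of the density of $x$ has $L^a$ norm at most
$$C\pi_\ell(M_\ell2^{-q\ell})^{-(1-1/a)}\le C\eta_\ell^{1+1/a}.$$
These norms are summable, so D$_a$ holds.

*Step 3: recovering the direction.* Let $B(v)\subset\mathbb R$ be the image of the union of all the balls under $x\mapsto x^\top v$. Define
$$V(Q)=\{v\in U:Q(y_1\in B(v))=1\},\qquad\Psi_i(Q)=\inf_{v\in V(Q)}v_i\quad(i\le d),$$
with $\Psi(Q)=0$ if $V(Q)$ is empty. The set of pairs $(t,v)$ with $t\in B(v)$ is a countable union of compact sets. This property survives finite intersections and projections, so $\Psi$ is a Borel function of the sample. For $u\in U$, we have $u\in V(P_u)$, and $u\in V(P_{n,u})$ almost surely.

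Suppose that $u,v\in U$ and $\|u-v\|_\infty\le\varepsilon r_\ell$. Suppose also that $x$ lies in the ball about a level-$\ell$ centre $z$ on axis $i$, and that $x^\top u\in B(v)$. Then $|x^\top u-z'^\top v|\le\varepsilon r_{\ell'+1}$ for some centre $z'$ of some level $\ell'$. Hence
$$|(z-z')^\top v|\le(3q+1)\varepsilon r_\ell+\varepsilon r_{\ell+1}+\varepsilon r_{\ell'+1}<c_0(r_\ell+r_{\ell'}).$$
By (B8), $z'=z$. Consequently
$$3|u_i-v_i|\le|z^\top(u-v)|\le2\varepsilon r_{\ell+1}.$$
If such an $x$ exists on every axis, it follows that $\|u-v\|_\infty\le\varepsilon r_{\ell+1}$.

Every ball has positive probability, so induction on $\ell$ gives $V(P_u)=\{u\}$. Thus $\Psi(P_u)=(u_1,\dots,u_d)$ on $U$. For the sample, let $\Lambda$ be the first level at which some axis has no observed first row in its balls of that level. The same induction gives, for $u\in U$,
$$\|\Psi(P_{n,u})-\Psi(P_u)\|_\infty\le\varepsilon r_\Lambda,\qquad\text{where}\quad\Pr(\Lambda=\ell)\le qe^{-n\pi_\ell/q}.\tag{B9}$$

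*Step 4: verification of* C$_4$ *and* C$_5$. Put
$$b_\ell=\sum_k2^{-k}\sqrt{\pi_{\ell_k}/\pi_\ell}\,\min(1,r_\ell/r_{\ell_k}).$$
By (B6) and (B7), the $k$th term is at most $2^{-k}\vartheta^{\max(\ell-\ell_k,0)}$ for some $\vartheta<1$. Hence $b_\ell\le1$ and $b_\ell\to0$. By (B4) and (B9),
$$\sup_{u\in U}n\,\mathrm E|G(\Psi(P_{n,u}))-G(\Psi(P_u))|^2\le C\sum_\ell b_\ell^2\,n\pi_\ell e^{-n\pi_\ell/q}.\tag{B10}$$
The sum $\sum_\ell n\pi_\ell e^{-n\pi_\ell/q}$ is bounded in $n$ by (B7), and each of its terms tends to zero. Since $b_\ell\to0$, the right side of (B10) is bounded and tends to zero.

Finally, let $\chi(Q)=\chi_0(m(Q))$, where $m(Q)$ is now the $Q$-mean of $y_1$ truncated to $[-3q-2,3q+2]$. The function $\chi_0:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,\alpha]$, and equals one on $[(\alpha+\|\bar x\|)/2,\infty)$. The truncation is inactive on our data, so $m(P_u)=\bar x^\top u$ and $m(P_{n,u})=\bar x_n^\top u$, where $\bar x_n$ is the sample mean of the first rows. In particular, $\chi(P_u)=1$ on an open subset of $U$, as the common construction requires. Write
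$$Z_n(u)=\sqrt n\{\chi(P_{n,u})-\chi(P_u)\}G(\Psi(P_{n,u}))+\chi(P_u)\sqrt n\{G(\Psi(P_{n,u}))-G(\Psi(P_u))\}.$$
The first term has uniformly bounded second moments, because $\chi_0$ is Lipschitz and $G$ and the data are bounded. The second vanishes off $U$ and is controlled on $U$ by (B10). This proves C$_5$ with $\beta=2$. Moreover, for every $u$,
$$Z_n(u)=\chi_0'(\bar x^\top u)\,G(u_1,\dots,u_d)\,\sqrt n(\bar x_n-\bar x)^\top u+o_P(1).$$
On $U$ this follows from (B10), and off $U$ from $\chi_0'(\bar x^\top u)=0$. The central limit theorem gives C$_4$, and Lemma 5 completes the proof. ∎

*Proof of Theorem 3.* By Lemmas 2 and 4(a), $f$ is continuous, and hence bounded. Let $u^{(1)},\dots,u^{(J)}$ be the independent directions. The von Bahr–Esseen inequality and C$_5$ give $J^{-1}\sum_jZ_n(u^{(j)})-\int Z_n\,d\sigma=o_P(1)$. Therefore
$$\sqrt n\,\{S_J^*(P_n)-S^*(P)\}=\int Z_n\,d\sigma+\sqrt{\frac nJ}\,Y_J+o_P(1),\qquad Y_J=\frac1{\sqrt J}\sum_{j=1}^J\{f(u^{(j)})-S^*(P)\}.$$
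Here $Y_J$ is independent of the data and converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma$ is the covariance of $f$ under $\sigma$. If $J/n\to\infty$, the claim follows from (2).

Otherwise, $J/n\to\lambda<\infty$ along a subsequence. If $f$ is not constant, then $\Sigma\ne0$ by continuity. For $\lambda=0$, the scaled error is not bounded in probability. For $\lambda>0$, it converges to the sum of $\mathcal E[\xi(u)]$ and an independent $\mathcal N(0,\Sigma/\lambda)$ vector. Comparing characteristic functions near the origin shows that this sum does not have the law of $\mathcal E[\xi(u)]$. ∎
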